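\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\ic}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
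\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\begin{document}

\title{Gaussian approximation and the full spectrum of autocovariance matrices of linear time series in moderately high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies the centered and renormalized sample autocovariance matrices of a $p$-dimensional linear process observed at $n$ time points, where $p\to\infty$ and $p/n\to0$. The coefficient matrices need not be Hermitian, commuting or summable, and long memory is allowed. For innovations with four moments, three statements are shown to be equivalent. First, the expected trace of the periodogram is uniformly $o(\sqrt{np})$. Second, the matrices at all fixed lags can be coupled with jointly Gaussian matrices so that the differences vanish in operator norm. Third, the entire spectrum of every Hermitian linear combination of them approaches the support of a distribution given by a matrix Dyson equation. The first statement always holds under short memory. For fractionally integrated series of order $0\le d<1/4$ it reads $p=o(n^{1-4d})$. The approximation of the empirical spectral distribution requires no such restriction, and holds under a Lindeberg condition weaker than four moments.
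\end{abstract}

\section{Introduction}

The subject of this article is the estimation error of the sample autocovariance matrices $\hat\Gamma_\tau$ of a $p$-dimensional linear time series of length $n$, when $p\to\infty$ and $p/n\to0$. In this regime the natural objects are the matrices $\bC_\tau=\sqrt{n/p}\,(\hat\Gamma_\tau-\E\hat\Gamma_\tau)$. Wang, Aue and Paul \cite{WAP} proved that their Hermitian parts have limiting spectral distributions (LSDs), extending results for independent \cite{BY} and separable \cite{WP} observations. They assumed four moments and Hermitian, simultaneously diagonalizable coefficient matrices with norms bounded by a sequence $\bar a_\ell$ such that $\sum_\ell\ell^4\bar a_\ell<\infty$. An LSD does not control a vanishing fraction of the eigenvalues, and so does not determine the operator norm of the error. Here the matrices $\bC_\tau$ themselves are approximated, in operator norm, by Gaussian matrices. This locates all eigenvalues, for a much larger class of processes.

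The most general earlier result on the LSD in this regime appears to be that of Bhattacharjee and Bose \cite{BB}. They treat symmetric polynomials in the sample autocovariances of short-memory moving averages, and replace commutativity by joint convergence of the coefficient matrices. For $p$ proportional to $n$, see \cite{LAP} for commuting coefficients and \cite{De} for a related noncommuting model. Less is known outside the bulk. Chen and Pan \cite{CP} found the limit of the largest eigenvalue of $\bC_0$ for white noise. For dependent data, Han and Li \cite{HL} bound the order of the operator norm. The universality principle of Brailovskaya and van Handel \cite{BvH} compares spectra, rather than matrices, for sums of independent random matrices of small norm. That long memory produces large eigenvalues is known in the proportional regime \cite{MNT}. Gaussian approximation of a Wishart matrix in total variation holds for $p^3/n\to0$ and not beyond \cite{BDER,JL}. An approximation for simultaneous inference on the entries of the covariance matrix of a long-memory Gaussian series is given in \cite{ZKW}.

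The main contribution is Theorem \ref{thm:norm}. It gives one explicit condition that is necessary and sufficient both for the Gaussian approximation in operator norm and for the absence of outlying eigenvalues. For summable coefficients, and in particular for all processes of \cite{WAP}, the condition follows from $p/n\to0$, without any logarithmic factor. Theorem \ref{thm:bulk} treats the bulk under weaker assumptions, which allow infinite fourth moments and arbitrary coefficients with $\|A_\ell\|=O(|\ell|^{-\gamma})$, $\gamma>3/4$. The exponent $3/4$ cannot be lowered.

Several ideas in the proofs are borrowed. Coupling a martingale with a Gaussian vector through the Brownian motion that drives it is the method of Eldan, Mikulincer and Zhai \cite{EMZ}. It is applied here to a quadratic form, and in operator norm. Gaussian matrices are analyzed with the theorems of \cite{BBvH,BCSvH}. Lemma \ref{lem:linear} follows the symmetrization and splitting strategy of Lata{\l}a \cite{La} and Vershynin \cite{Ve}. Approximation by moving averages and row-by-row concentration are used as in \cite{LAP,WAP}.

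Section \ref{sec:main} states the results. Examples and applications follow in Sections \ref{sec:ex} and \ref{sec:app}. The two theorems are proved in Sections \ref{sec:norm} and \ref{sec:bulk}. Quoted results and the remaining proofs are collected in the Appendix.

\section{Main results}\label{sec:main}

\subsection{Assumptions}

Consider the process
\begin{equation}\label{eq:model}
X_t=\sum_{\ell\in\mZ}A_\ell Z_{t-\ell},\qquad t\in\mZ,
\end{equation}
where the $A_\ell$ are complex $p\times m$ matrices with $\sum_\ell\|A_\ell\|_F^2<\infty$. The coefficients, $m$ and $n$ depend on $p$, and all limits are taken as
\begin{equation}\label{eq:regime}
p\to\infty,\qquad p/n\to0,\qquad m=O(p).
\end{equation}
The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Write $\tr=p^{-1}\Tr$, $|Y|=(Y^*Y)^{1/2}$ and, for random $Y$, $\|Y\|_{(r)}=(\E\|Y\|^r)^{1/r}$. An integral without a differential is over $[0,2\pi]$ with respect to $d\theta/(2\pi)$. The transfer function, the spectral density and the relevant norm are
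\[
A(\theta)=\sum_\ell A_\ell e^{-\ic\ell\theta},\qquad F(\theta)=A(\theta)A(\theta)^*,\qquad [A]_\op=\Big(\int\|A(\theta)\|^4\Big)^{1/4}.
\]

\begin{assu}
The entries $Z_{jt}$ of the innovations satisfy:
\begin{itemize}
\item[{\bf Z1}] They are independent and real, have mean zero and variance one, and their laws belong to a finite set that does not depend on $p$;
\item[{\bf Z2}] Their fourth moments are finite.
\end{itemize}
\end{assu}

\begin{assu}
The transfer functions satisfy:
\begin{itemize}
\item[{\bf A1}] $\sup_p[A]_\op<\infty$ and $\lim_{\delta\to0}\sup_p\,[A(\cdot+\delta)-A]_\op=0$.
\end{itemize}
\end{assu}

Complex innovations with independent real and imaginary parts of variance $1/2$, as in \cite{WAP}, are included. It suffices to double $m$ and use the coefficients $2^{-1/2}[A_\ell:\ic A_\ell]$, which leaves $F$ unchanged. Condition {\bf A1} holds if $\sum_\ell\sup_p\|A_\ell\|<\infty$. For $A(\theta)=a(\theta)I_p$ with a fixed scalar function $a$, it says precisely that the spectral density is square integrable, as in the univariate theorem of Hannan \cite{Ha}.

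\subsection{Result for the full spectrum}

For $\tau\in\mZ$, let
\[
\hat\Gamma_\tau=\frac1n\sum_{1\le s,t\le n,\ s-t=\tau}X_sX_t^*,\qquad
\bC_\tau=\sqrt{\frac np}\,\big(\hat\Gamma_\tau-\E\hat\Gamma_\tau\big).
\]
Let $(g_k\colon k\in\mZ)$ be independent $m\times m$ matrices with independent $N(0,1)$ entries, and set
\begin{equation}\label{eq:G}
\Xi_k=\frac{g_k+g_{-k}^T}{\sqrt{2p}},\qquad
\bG_\tau=\sum_{k\in\mZ}\ \sum_{\ell\in\mZ}A_\ell\,\Xi_k\,A_{\ell+k-\tau}^*.
\end{equation}
The series in $k$ converges in mean square; see Section \ref{sec:det}.

A \emph{window} is a real-valued trigonometric polynomial $w(\theta)=\sum_\tau w_\tau e^{\ic\tau\theta}$ that does not depend on $p$. The matrices $\bC_w=\sum_\tau w_\tau\bC_\tau$ and $\bG_w=\sum_\tau w_\tau\bG_\tau$ are Hermitian. Up to the factor $n/(n-\tau)$, the matrix studied in \cite{WAP} is $\bC_w$ with $w(\theta)=\cos(\tau\theta)$. Define
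\begin{equation}\label{eq:S}
\cS_w[Y]=\int w(\theta)^2\,\tr\big(F(\theta)Y\big)\,F(\theta).
\end{equation}
For Hermitian $H$ and $z\in\mC^+$, the matrix Dyson equation
\begin{equation}\label{eq:MDE}
M=\big(H-zI-\cS_w[M]\big)^{-1},\qquad \Im M>0,
\end{equation}
has a unique solution $M_H(z)$; see Section \ref{sec:det} and Lemma \ref{lem:free}. The function $\tr M_0(z)$ is the Stieltjes transform of a symmetric probability measure $\mu_{w,p}$, whose right endpoint is
\begin{equation}\label{eq:edge}
r_{w,p}=\inf_{Y>0}\lambda_{\max}\big(Y^{-1}+\cS_w[Y]\big).
\end{equation}
Finally, let $d_H$ be the Hausdorff distance, $\spec(\cdot)$ the spectrum, and
\begin{equation}\label{eq:kappa}
\kappa_p=\frac1{\sqrt{np}}\ \max_\theta\ \frac1n\,\E\Big\|\sum_{t=1}^nX_te^{-\ic t\theta}\Big\|^2 .
\end{equation}

\begin{thm}\label{thm:norm}
Suppose that {\bf Z1}, {\bf Z2} and {\bf A1} hold. Then the following are equivalent under \eqref{eq:regime}.
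\begin{itemize}
\item[(a)] $\kappa_p\to0$.
\item[(b)] For each $p$, the innovations and the matrices $\Xi_k$ can be defined on one probability space so that
\[
\E\|\bC_\tau-\bG_\tau\|^2\to0\qquad\text{for every }\tau\in\mZ.
\]
\item[(c)] For every window $w$, $d_H(\spec(\bC_w),\supp\mu_{w,p})\to0$ in probability.
\end{itemize}
In this case $\lambda_{\max}(\bC_w)$, $-\lambda_{\min}(\bC_w)$ and $\|\bC_w\|$ all equal $r_{w,p}+o_P(1)$.
\end{thm}

\begin{rem}
One has $\kappa_p\le\sqrt{p/n}\,\sup_\theta\tr F(\theta)$. Hence (b) and (c) hold for every process with {\bf Z1}, {\bf Z2} and $\sum_\ell\sup_p\|A_\ell\|<\infty$. If (a) fails, the proof produces a window for which, along a subsequence, an eigenvalue stays at a fixed distance from $[-r_{w,p},r_{w,p}]$ with probability bounded away from zero. It is not claimed that every window then has outliers.
\end{rem}

\subsection{Intuition for MA($q$) processes}

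For a moving average, or for summable coefficients,
\begin{equation}\label{eq:expand}
\bC_\tau=\sum_{\ell,\ell'}A_\ell\bW_{\tau,\ell,\ell'}A_{\ell'}^*,\qquad
\bW_{\tau,\ell,\ell'}=\frac1{\sqrt{np}}\sum_{1\le s,t\le n,\ s-t=\tau}\big(Z_{s-\ell}Z_{t-\ell'}^T-\E Z_{s-\ell}Z_{t-\ell'}^T\big).
\end{equation}
Formula \eqref{eq:G} replaces $\bW_{\tau,\ell,\ell'}$ by $\Xi_{\tau+\ell'-\ell}$. To see why this is possible, view each $Z_{jt}$ as the endpoint of a continuous martingale. The off-diagonal entries of the matrices $\bW_{\tau,\ell,\ell'}$ then form a martingale of dimension $O(p^2)$. Its quadratic variation, however, is built from weighted sample covariance matrices of dimension $O(p)$. It is therefore nearly deterministic, in operator norm, as soon as $p/n\to0$.

The obstruction under long memory has rank one. The vector $y=n^{-1/2}\sum_tX_te^{-\ic t\theta}$ contributes roughly $w(\theta)yy^*/\sqrt{np}$ to $\bC_w$. At the worst frequency this term has size $|w(\theta)|\kappa_p$. A window concentrated near that frequency retains this term and shrinks the bulk.

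\subsection{Relaxation of the moment and norm conditions}

For the bulk, condition (a) is not needed and the other assumptions can be weakened. Let
\[
[A]_F=\Big(\int p^{-2}\|A(\theta)\|_F^4\Big)^{1/4}=\Big(\int(\tr F)^2\Big)^{1/4}\le[A]_\op .
\]

\begin{assu}
The following conditions replace {\bf Z2} and {\bf A1}:
\begin{itemize}
\item[{\bf Z3}] $\lambda_p:=\max_{j,t}\E\min\{Z_{jt}^4/p,\ \sqrt{n/p}\,Z_{jt}^2\}\to0$;
\item[{\bf A2}] Condition {\bf A1} holds with $[\cdot]_F$ in place of $[\cdot]_\op$.
\end{itemize}
\end{assu}

Conditions of the type {\bf Z3} are known for independent observations; see \cite{Bai}. For $2\le r\le4$, the minimum in {\bf Z3} is at most $|Z_{jt}|^r(n^{4-r}/p^r)^{1/4}$. By dominated convergence, $r$ moments thus suffice if $n^{4-r}=O(p^r)$. By the Hausdorff--Young inequality for Hilbert space valued functions, {\bf A2} holds if $\sum_\ell\sup_p(p^{-1/2}\|A_\ell\|_F)^{4/3}<\infty$. Denote the empirical spectral distribution (ESD) of $\bC_w$ by $\hat\mu_w$.

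\begin{thm}\label{thm:bulk}
Suppose that {\bf Z1}, {\bf Z3} and {\bf A2} hold, and let $w$ be a window. Then, under \eqref{eq:regime}:
\begin{itemize}
\item[(a)] There are couplings such that $\E\tr|\bC_\tau-\bG_\tau|\to0$ for every $\tau\in\mZ$.
\item[(b)] For each $z\in\mC^+$, uniformly over nonrandom Hermitian $H$,
\[
\E\big|\tr(H+\bC_w-zI)^{-1}-\tr M_H(z)\big|\to0 .
\]
The L\'evy distance between $\hat\mu_w$ and $\mu_{w,p}$ tends to zero in probability.
\item[(c)] If also {\bf Z2} holds and $\sup_p\sum_\ell\|A_\ell\|<\infty$, this distance tends to zero almost surely.
\end{itemize}
\end{thm}

No convergence of the coefficients has been assumed so far. When it is, an LSD exists.

\begin{cor}\label{cor:LSD}
Assume {\bf Z1}, {\bf Z3} and {\bf A2}. Suppose that $\sup_p\|A_\ell\|<\infty$ for each $\ell$, and that the normalized trace of every finite product of matrices $A_\ell A_{\ell'}^*$ converges. Then $\mu_{w,p}$ converges weakly to a probability measure. This measure is the limit of $\hat\mu_w$ in probability, and almost surely under the conditions of Theorem \ref{thm:bulk}(c).
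\end{cor}

The moment and integrability conditions are already needed in the simplest models.

\begin{pro}\label{pro:sharp}
(a) Let $X_t=Z_t$ have identically distributed entries satisfying {\bf Z1}. Then statement (b) of Theorem \ref{thm:norm} implies {\bf Z2}, and statement (a) of Theorem \ref{thm:bulk} implies {\bf Z3}.

(b) Let the innovations be standard Gaussian and $A_\ell=a_\ell I_p$, where $(a_\ell)$ is a fixed real square summable sequence whose spectral density is not square integrable. Then the mass that the ESD of $\bC_0$ gives to any bounded interval tends to zero in probability.
\end{pro}

The corollary and the proposition are proved in Appendix \ref{app:cor}.

\section{Examples}\label{sec:ex}

\begin{exa}
In the setting of \cite{WAP}, $A_\ell=U\diag(f_\ell(\alpha_j))U^*$ with $U$ unitary. The $f_\ell$ are continuous with $|f_\ell|\le\bar a_\ell$, and the empirical distribution of $\alpha_1,\dots,\alpha_p$ converges. Then $F(\theta)=U\diag(\psi_j(\theta))U^*$. For $w=\cos(\tau\theta)$, put $\mathcal R_{jk}=\int\cos^2(\tau\theta)\psi_j\psi_k$. Equation \eqref{eq:MDE} with $H=0$ becomes
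\[
M_0(z)=-U\diag\Big(\frac1{z+\beta_j}\Big)U^*,\qquad \beta_j=-\frac1p\sum_{k=1}^p\frac{\mathcal R_{jk}}{z+\beta_k},
\]
which is the equation of \cite{WAP} for the empirical distribution of the $\alpha_j$. Corollary \ref{cor:LSD} recovers their almost sure convergence, with $\sum\bar a_\ell<\infty$ in place of $\sum\ell^4\bar a_\ell<\infty$ and without their Lipschitz condition. Theorem \ref{thm:norm} adds the approximation of the entire spectrum.
\end{exa}

\begin{exa}
Let $X_t=\Phi X_{t-1}+Z_t+\Theta Z_{t-1}$ with $\sup_p\|\Phi\|<1$ and $\sup_p\|\Theta\|<\infty$, and assume {\bf Z1} and {\bf Z2}. All conclusions of both theorems hold, with $A(\theta)=(I-\Phi e^{-\ic\theta})^{-1}(I+\Theta e^{-\ic\theta})$. No relation between $\Phi$ and $\Theta$ is required.
\end{exa}

\begin{exa}
Let $A(\theta)=Q\diag((1-e^{-\ic\theta})^{-d_j})$, where $0\le d_j\le\bar d<1/4$ and $\|Q\|$, $\|Q^{-1}\|$ are bounded. On $[-\pi,\pi]$ these functions are equicontinuous away from zero and dominated by $C|\theta|^{-\bar d}$, so {\bf A1} holds. Now $\sqrt{np}\,\kappa_p$ is the maximum of a Fej\'er mean of $\Tr F(\theta)\asymp\sum_j|\theta|^{-2d_j}$. Therefore
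\[
\kappa_p\asymp\frac1{\sqrt{np}}\sum_{j=1}^pn^{2d_j}.
\]
Suppose that all $d_j$ equal $d$ and that {\bf Z1} and {\bf Z2} hold. The bulk is then described by \eqref{eq:MDE} whenever $p=o(n)$, while statements (b) and (c) of Theorem \ref{thm:norm} hold if and only if $p=o(n^{1-4d})$.
\end{exa}

\section{Applications}\label{sec:app}

Assume that the equivalent statements of Theorem \ref{thm:norm} hold. A first consequence is the exact size of the estimation error of $\bS_\tau=(\hat\Gamma_\tau+\hat\Gamma_\tau^*)/2$:
\[
\|\bS_\tau-\E\bS_\tau\|=\sqrt{p/n}\,\big(r_{w,p}+o_P(1)\big),\qquad w=\cos(\tau\theta).
\]
For $X_t=Z_t$ the constant is $2$ at lag zero, in agreement with \cite{CP}, and $\sqrt2$ at all other lags. A white noise test that rejects when $\sqrt{n/p}\,\|\bS_\tau\|>\sqrt2+\varepsilon$, for some fixed $\tau\ge1$, therefore has vanishing size. It is consistent when $\sqrt{n/p}\,\|\E\bS_\tau\|\to\infty$, even if $\E\bS_\tau$ has rank one. A rank-one term has no effect on an LSD.

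Statement (b) is also joint in the lags and does not require symmetrization. Any fixed polynomial in the $\bC_\tau$ and in nonrandom matrices of bounded norm is within $o_P(1)$, in operator norm, of the same polynomial with $\bG_\tau$ in place of $\bC_\tau$. Statistics such as $\|\sum_{\tau=1}^q\bC_\tau\bC_\tau^*\|$ can thus be calibrated to first order from \eqref{eq:G}, without knowledge of the innovation law.

\section{Proof of Theorem \ref{thm:norm}}\label{sec:norm}

In the proofs $2\le p\le n$ and, by scaling, $\sup|w|\le1$. Unless it is called a window, $w$ may be a complex trigonometric polynomial, so that $w=e^{\ic\tau\theta}$ gives $\bC_w=\bC_\tau$. The letter $C$ denotes constants that do not depend on $p$. The Fej\'er mean
\[
A^{(q)}(\theta)=\sum_{|\ell|\le q}\Big(1-\frac{|\ell|}{q+1}\Big)A_\ell e^{-\ic\ell\theta}
\]
is an average of translates of $A$. By Minkowski's inequality, {\bf A1} implies $[A^{(q)}]_\op\le[A]_\op$ and $\sup_p[A-A^{(q)}]_\op\to0$ as $q\to\infty$. Also $\|A_\ell\|\le[A]_\op$. The same statements hold under {\bf A2} for $[\cdot]_F$ and $p^{-1/2}\|A_\ell\|_F$.

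\subsection{Decomposition of $\bC_w$}

For $\alpha=(j,s)$, let $P_\alpha$ be the $p\times n$ matrix whose $t$th column is $A_{t-s}e_j$. The data matrix is then $\bX=[X_1:\dots:X_n]=\sum_\alpha Z_\alpha P_\alpha$. With $u_\theta=(e^{-\ic t\theta})_{t=1}^n$, define the Toeplitz matrices
\[
T_n(f)=\int f(\theta)u_\theta u_\theta^*,\qquad D=T_n(w),\qquad T=T_n(\|A\|^2),\qquad R=T_n(\|A\|_F^2).
\]
Recall that $\|T_n(f)\|\le\sup|f|$ and $\|T_n(f)\|_F^2\le n\int|f|^2$. For any $p\times n$ matrix $J$, Parseval's identity gives
\begin{equation}\label{eq:bessel}
\sum_\alpha|\Tr(J^*P_\alpha)|^2=\int\|(Ju_\theta)^*A(\theta)\|^2\le\Tr(JTJ^*).
\end{equation}
Taking $J=e_ix^*$ and summing over $i$ yields the first of the relations
\begin{equation}\label{eq:basic}
\begin{gathered}
\sum_\alpha P_\alpha^*P_\alpha=R,\qquad \sum_\alpha P_\alpha P_\alpha^*=n\int F\le n[A]_\op^2I,\qquad \|P_\alpha\|_F\le[A]_\op,\\
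\|D\|\le1,\qquad \|T\|_F\le\sqrt n\,[A]_\op^2,\qquad \|R\|_F\le p\sqrt n\,[A]_F^2 .
\end{gathered}
\end{equation}
The others follow directly from the definitions. Since $\E\|\bX u_\theta\|^2=u_\theta^*Ru_\theta$, Lemma \ref{lem:sieve} shows that
\begin{equation}\label{eq:kR}
\kappa_p\le\|R\|/\sqrt{np}\le C\kappa_p .
\end{equation}

Let $A'$ be a second transfer function, with associated matrices $P'_\alpha$, $T'$ and $R'$. Let $(\xi_\alpha,\eta_\alpha)$ be independent pairs of centered real random variables, and write $|\xi|_r=\sup_\alpha\|\xi_\alpha\|_{(r)}$. Define
\[
\bO(A,\xi;A',\eta)=\frac1{\sqrt{np}}\sum_{\alpha\ne\beta}\xi_\alpha\eta_\beta P_\alpha DP_\beta'^*,\qquad
\Delta(A,\zeta)=\frac1{\sqrt{np}}\sum_\alpha\zeta_\alpha P_\alpha DP_\alpha^* .
\]
Because $D_{st}=w_{s-t}$,
\begin{equation}\label{eq:split}
\bC_w=\frac{\bX D\bX^*-\E\bX D\bX^*}{\sqrt{np}}=\bO(A,Z;A,Z)+\Delta(A,Z^2-1).
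\end{equation}
Terms of $\bO$ with different unordered pairs $\{\alpha,\beta\}$ are orthogonal, and $\sum_{\alpha,\beta}\|P_\alpha DP_\beta'^*\|_F^2=\Tr(RDR'D^*)$. Hence
\begin{equation}\label{eq:OF}
\E\tr|\bO(A,\xi;A',\eta)|^2\le2|\xi|_2^2|\eta|_2^2[A]_F^2[A']_F^2 .
\end{equation}
Sums over finite sets of indices are conditional expectations of the full series and converge to them. Moment inequalities for finite sums therefore extend to the series used below.

\subsection{Norm bounds under four moments}

For a square summable family of matrices $N_\alpha$, put
\begin{equation}\label{eq:param}
\begin{gathered}
\sigma^2=\max\Big\{\Big\|\sum_\alpha N_\alpha N_\alpha^*\Big\|,\Big\|\sum_\alpha N_\alpha^*N_\alpha\Big\|\Big\},\\
v^2=\sup_{\|J\|_F\le1}\sum_\alpha|\Tr(J^*N_\alpha)|^2,\qquad
\rho^4=\sum_\alpha\|N_\alpha\|_F^4 .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:linear}
Let the $N_\alpha$ have $p$ rows and any common number of columns. Let the $\eta_\alpha$ be independent, real and centered, with $|\eta|_4\le1$. Then, with a universal constant $C$,
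\[
\Big\|\sum_\alpha\eta_\alpha N_\alpha\Big\|_{(4)}\le C\big(\sigma+\rho+p^{1/4}v\big).
\]
\end{lemma}

The proof is in Appendix \ref{app:linear}. Two applications of the lemma give the central estimate. Let $\nu(A)^2=[A]_\op^2+\|R\|/\sqrt{np}$.

\begin{pro}\label{pro:off}
With a universal constant $C$,
\[
\|\bO(A,\xi;A',\eta)\|_{(4)}\le C|\xi|_4|\eta|_4\,\nu(A)\nu(A').
\]
\end{pro}

\begin{proof}
By homogeneity, let the four factors on the right equal one. By Lemma \ref{lem:dec}, the families $\xi$ and $\eta$ may be taken independent of each other. Expanding the fourth power shows that
\begin{equation}\label{eq:hilbert}
\E\Big\|\sum_\alpha\zeta_\alpha N_\alpha\Big\|_F^4\le3\Big(\sum_\alpha\|N_\alpha\|_F^2\Big)^2
\end{equation}
for independent, centered, real $\zeta_\alpha$ with $|\zeta|_4\le1$. By \eqref{eq:basic}, the sum $\sum_\alpha\xi_\alpha\eta_\alpha P_\alpha DP_\alpha'^*$ therefore has $\|\cdot\|_{(4)}$-norm at most $C\sqrt{np}$. Writing $\bX=\sum\xi_\alpha P_\alpha$ and $\bX'=\sum\eta_\alpha P'_\alpha$ in this proof, it remains to show that $\|\bX D\bX'^*\|_{(4)}\le C\sqrt{np}$.

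\emph{Step 1:} Let $Q$ be a nonrandom matrix with $n$ rows and $N_\alpha=P_\alpha Q$. Apply \eqref{eq:bessel} to $J=x(Qe_k)^*$ and sum over $k$ to obtain $\|\sum N_\alpha N_\alpha^*\|\le\Tr(Q^*TQ)$. Moreover $\sum N_\alpha^*N_\alpha=Q^*RQ$, and $v^2\le\|Q^*TQ\|$ by \eqref{eq:bessel}. With $\Lambda=R+\sqrt p\,T$, Lemma \ref{lem:linear} gives
\begin{equation}\label{eq:XQ}
\|\bX Q\|_{(4)}\le C\Big\{\|T^{1/2}Q\|_F+\|\Lambda^{1/2}Q\|+\Big(\sum_\alpha\|P_\alpha Q\|_F^4\Big)^{1/4}\Big\}.
\end{equation}
Call a matrix $K\ge0$ admissible if $\|K\|\le2\sqrt{np}$ and $\|K\|_F\le2p\sqrt n$. By \eqref{eq:basic}, the matrices $\Lambda$, $D^*\Lambda D$ and $DR'D^*$ are admissible. For admissible $K$,
\begin{equation}\label{eq:adm}
\Tr(TK)\le2np,\qquad
\sum_\alpha\{\Tr(P_\alpha KP_\alpha^*)\}^2\le\|K\|\Tr(RK)\le4\sqrt{np}\,p^2n\le4(np)^2 .
\end{equation}
The primed versions of \eqref{eq:XQ} and \eqref{eq:adm} hold as well.

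\emph{Step 2:} Use the primed versions with $Q=D^*\Lambda^{1/2}$ and $K=QQ^*$. As $\|\Lambda'^{1/2}Q\|\le2\sqrt{np}$, it follows that
\begin{equation}\label{eq:step2}
\|\Lambda^{1/2}D\bX'^*\|_{(4)}\le C\sqrt{np}.
\end{equation}

\emph{Step 3:} Condition on $\bX'$ and use \eqref{eq:XQ} with $Q=D\bX'^*$. The middle term is controlled by \eqref{eq:step2}. With $K=DR'D^*$, inequality \eqref{eq:hilbert} gives
\[
\E\|T^{1/2}Q\|_F^4\le3\{\Tr(TK)\}^2,\qquad
\sum_\alpha\E\|P_\alpha Q\|_F^4\le3\sum_\alpha\{\Tr(P_\alpha KP_\alpha^*)\}^2 .
\]
Both are at most $12(np)^2$ by \eqref{eq:adm}.
\end{proof}

\begin{lemma}\label{lem:diag}
Let $[A]_\op$ be bounded. Let the $\zeta_\alpha$ be independent, real and centered, with laws from a fixed finite set of laws with finite variance. Then $\|\Delta(A,\zeta)\|_{(2)}\to0$.
\end{lemma}

\begin{proof}
Assume $[A]_\op\le1$ and let $N_\alpha=P_\alpha DP_\alpha^*$. Both $N_\alpha N_\alpha^*$ and $N_\alpha^*N_\alpha$ are at most $P_\alpha P_\alpha^*$, and $|\Tr(J^*N_\alpha)|\le\|J^*P_\alpha\|_F$. So \eqref{eq:basic} gives $\sigma^2\le n$, $v^2\le n$ and $\rho^4\le\sum\|N_\alpha\|_F^2\le np$. Given $\varepsilon>0$, truncate and center to write $\zeta=\zeta'+\zeta''$ with $|\zeta'|_4\le b$ and $|\zeta''|_2\le\varepsilon$. Then $\E\|\Delta(A,\zeta'')\|_F^2\le\varepsilon^2$, while $\|\Delta(A,\zeta')\|_{(4)}\le Cbp^{-1/4}$ by Lemma \ref{lem:linear}.
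\end{proof}

\subsection{Coupling for white noise}

Let $(\omega_\alpha)$ be independent standard Brownian motions. Call $\phi\colon\mR\to\mR$ \emph{regular} if it is bounded, nondecreasing and Lipschitz, and $\phi(\omega_\alpha(1))$ has mean zero and variance one.

\begin{pro}\label{pro:couple}
Let $\tilde Z_\alpha=\phi_\alpha(\omega_\alpha(1))$, with the $\phi_\alpha$ from a fixed finite set of regular functions. Fix $q$. With time indices read modulo $n$, put
\[
\bW_k=\frac1{\sqrt{np}}\sum_{t=1}^n\big(\tilde Z_t\tilde Z_{t-k}^T-\delta_{k0}I\big),\qquad|k|\le q.
\]
On an extension of the probability space there is a family $(\Xi_k)$, distributed as in \eqref{eq:G}, such that for large $p$
\[
\max_{|k|\le q}\|\bW_k-\Xi_k\|_{(2)}\le C\big(\sqrt{p/n}+p^{-1/4}\big).
\]
\end{pro}

\begin{proof}
\emph{Step 1: Embedding.} Drop $\alpha$ for the moment. By the Clark--Ocone formula,
\[
N(u):=\E[\phi(\omega(1))\mid\omega(u)]=\int_0^u\psi\,d\omega,\qquad \psi(u)=\E[\phi'(\omega(1))\mid\omega(u)].
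\]
The process $\psi$ is bounded, and $a(u)=\E N(u)^2$ satisfies $a'(u)=\E\psi(u)^2\ge\{\E\phi'(\omega(1))\}^2>0$. Set $Y(s)=N(a^{-1}(s))$ for $0\le s\le1$. This produces independent continuous martingales $Y_\alpha$ with
\[
Y_\alpha(0)=0,\quad Y_\alpha(1)=\tilde Z_\alpha,\quad d\langle Y_\alpha\rangle_s=\gamma_\alpha(s)\,ds,\quad 0\le\gamma_\alpha\le C,\quad\E\gamma_\alpha(s)=1 .
\]
In particular $\E Y_\alpha(s)^2=s$ and $\E\exp(\lambda Y_\alpha(s))\le\exp(C\lambda^2s)$ for all real $\lambda$.

For $i\ne j$ and $|k|\le q$, let $U_{kij}(s)=n^{-1/2}\sum_tY_{it}(s)Y_{j,t-k}(s)$. Then $U_{kji}=U_{-k,i,j}$. The vector $U=(U_{kij}\colon|k|\le q,\ i<j)$ is a continuous martingale for the join of the time-changed filtrations. Write $d\langle U\rangle_s=\Gamma(s)\,ds$.

\emph{Step 2: Quadratic variation.} Extend a real vector $x=(x_{kij})_{i<j}$ by $x_{kji}=x_{-k,i,j}$. Put
\[
x_i=(x_{kij})_{|k|\le q,\,j\ne i},\qquad y_{it}=(Y_{j,t-k}(s))_{|k|\le q,\,j\ne i}.
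\]
It\^o's formula gives $d(x^TU)=n^{-1/2}\sum_{i,t}x_i^Ty_{it}\,dY_{it}$. Therefore
\[
x^T\Gamma(s)x=\sum_{i=1}^mx_i^TQ_ix_i,\qquad Q_i=\frac1n\sum_{t=1}^n\gamma_{it}(s)y_{it}y_{it}^T .
\]
Since $\sum_i\|x_i\|^2=2\|x\|^2$, this implies $\|\Gamma(s)-2sI\|\le2\max_i\|Q_i-sI\|$.

For $n>2q$, the entries of $y_{it}$ are independent of each other and of $\gamma_{it}$. So $\E Q_i=sI$ and, for a unit vector $e$, the variable $\gamma_{it}(e^Ty_{it})^2$ has subexponential norm at most $Cs$. A greedy coloring splits $\{1,\dots,n\}$ into at most $4q+1$ classes within which cyclic distances exceed $2q$. Within each class these variables are independent. Bernstein's inequality, applied to each class, yields
\[
\|e^T(Q_i-sI)e\|_{(p)}\le Cs\big(\sqrt{p/n}+p/n\big).
\]
The norm $\|Q_i-sI\|$ is at most twice the maximum of $|e^T(Q_i-sI)e|$ over a $1/4$-net with at most $9^{(2q+1)m}$ points. As $m=O(p)$, the factor $(m9^{(2q+1)m})^{1/p}$ is bounded. Thus
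\begin{equation}\label{eq:QV}
\|\Gamma(s)-2sI\|_{(p)}\le Cs\sqrt{p/n}.
\end{equation}

\emph{Step 3: Coupling.} By Lemma \ref{lem:mart}, $U(1)=\int_0^1\Gamma(s)^{1/2}d\beta(s)$ for a standard vector Brownian motion $\beta$ on an extended space. The vector $V=\int_0^1\sqrt{2s}\,d\beta(s)$ is standard Gaussian. Note that $\|\Gamma^{1/2}-\sqrt{2s}\,I\|^2\le\|\Gamma-2sI\|^2/(2s)$. Lemma \ref{lem:mart}, Minkowski's inequality and \eqref{eq:QV} give
\begin{equation}\label{eq:UV}
\|x^T(U(1)-V)\|_{(p)}\le C\sqrt p\,\|x\|\Big(\int_0^1\frac{\|\Gamma(s)-2sI\|_{(p)}^2}{2s}\,ds\Big)^{1/2}\le C\sqrt p\,\sqrt{p/n}\,\|x\| .
\end{equation}
For $i<j$ and $|k|\le q$, set $(\Xi_k)_{ij}=(\Xi_{-k})_{ji}=p^{-1/2}V_{kij}$. Generate the diagonals, and the matrices with $|k|>q$, independently of everything else and with the law prescribed by \eqref{eq:G}.

Let $E_k$ be the off-diagonal part of $\bW_k-\Xi_k$. For real unit vectors $e$ and $e'$, one has $e^TE_ke'=p^{-1/2}x^T(U(1)-V)$ for some $x$ with $\|x\|^2\le2$. Using \eqref{eq:UV} for the at most $9^{2m}$ pairs from a $1/4$-net gives $\|E_k\|_{(p)}\le C\sqrt{p/n}$. Each diagonal entry of $\Xi_k$ has fourth moment $O(p^{-2})$, and so has each diagonal entry of $\bW_k$, by the same coloring. Their maximum has $L^4$-norm $O(p^{-1/4})$.
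\end{proof}

\subsection{Deterministic equation}\label{sec:det}

Let $\bG_w(A,A')=\sum_k\int w(\theta)e^{-\ic k\theta}A(\theta)\Xi_kA'(\theta)^*$, so that $\bG_w=\bG_w(A,A)$. For any $p\times p$ matrix $J$, \eqref{eq:G} and Parseval's identity give
\begin{equation}\label{eq:Gvar}
\E|\Tr(J^*\bG_w(A,A'))|^2\le\frac2p\int\|A'^*J^*A\|_F^2 ,
\end{equation}
and also mean square convergence of the series. The parameters \eqref{eq:param} of this Gaussian series thus satisfy $v^2\le2p^{-1}[A]_\op^2[A']_\op^2$ and $\sigma^2\le pv^2$. Lemma \ref{lem:gauss}(a), and summation of \eqref{eq:Gvar} over the matrix units $J$, show that
\begin{equation}\label{eq:Gbounds}
\|\bG_w(A,A')\|_{(2)}\le C[A]_\op[A']_\op,\qquad \E\tr|\bG_w(A,A')|^2\le2[A]_F^2[A']_F^2 .
\end{equation}

Now let $w$ be a window and $N_{kij}=\int we^{-\ic k\theta}Ae_ie_j^TA^*$. Then $N_{kij}^*=N_{-k,j,i}$ and $\bG_w=(2p)^{-1/2}\sum(g_k)_{ij}(N_{kij}+N_{kij}^*)$. Hence
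\[
\E[\bG_wY\bG_w]=\frac1p\sum_{k,i,j}N_{kij}YN_{kij}^*+\frac1p\sum_{k,i,j}N_{kij}YN_{kij}.
\]
By Parseval's identity, the first term is $\cS_w[Y]$ and the second is
\[
\frac1p\int w(\theta)w(-\theta)A(\theta)\{A(\theta)^*YA(-\theta)\}^TA(-\theta)^* .
\]
Consequently
\begin{equation}\label{eq:cov}
\|\E[\bG_wY\bG_w]-\cS_w[Y]\|\le p^{-1}[A]_\op^4\|Y\| .
\end{equation}
The family $(N_{kij})$ is closed under adjoints. Splitting its members into Hermitian and skew-Hermitian parts shows that $\cS_w$ is a covariance map in the sense of Lemma \ref{lem:free}. This justifies the statements around \eqref{eq:MDE} and \eqref{eq:edge}.

\begin{lemma}\label{lem:det}
Let $w$ be a window and let $[A]_\op$ be bounded as $p\to\infty$. Then $d_H(\spec(\bG_w),\supp\mu_{w,p})\to0$ in probability. For each $z\in\mC^+$, uniformly in Hermitian $H$,
\[
\E|\tr(H+\bG_w-zI)^{-1}-\tr M_H(z)|\to0 .
\]
\end{lemma}

\begin{proof}
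Here $\sigma=O(1)$ and $v=O(p^{-1/2})$. By the Gaussian Poincar\'e inequality, the variance of $\tr(H+\bG_w-zI)^{-1}$ is at most $Cv^2p^{-1}(\Im z)^{-4}$. Lemma \ref{lem:gauss}(b),(c) then gives both claims with $\cS_w$ replaced by $Y\mapsto\E[\bG_wY\bG_w]$. By \eqref{eq:cov} and Lemma \ref{lem:stab}, this replacement changes the support and the solution by $O(p^{-1/2})$, uniformly in $H$.
\end{proof}

\subsection{Sufficiency of the condition $\kappa_p\to0$}\label{sec:suff}

Assume (a), and fix $\varepsilon\in(0,1)$ and $\tau_0\in\mathbb N$. Choose $B=A^{(q)}$ with $\sup_p[A-B]_\op\le\varepsilon$. Since $B$ is uniformly bounded, $\|T_n(\|B\|_F^2)\|=O(p)$. Also $\|A-B\|_F^2\le2\|A\|_F^2+2\|B\|_F^2$. Together with \eqref{eq:kR}, this gives
\begin{equation}\label{eq:nu}
\limsup_p\nu(A-B)\le\varepsilon,\qquad \limsup_p\max\{\nu(A),\nu(B)\}\le\sup_p[A]_\op .
\end{equation}

By the quantile transform, realize $Z_\alpha$ as a nondecreasing function of $\omega_\alpha(1)$. Truncating, mollifying and standardizing these finitely many functions gives regular $\phi_\alpha$ for which $\tilde Z_\alpha=\phi_\alpha(\omega_\alpha(1))$ satisfies $|Z-\tilde Z|_4\le\varepsilon$. Construct $(\Xi_k)$ by Proposition \ref{pro:couple}, with $2q+\tau_0$ in place of $q$. Let $\tilde\bC_\tau$ be formed from $B$ and $\tilde Z$, and $\tilde\bG_\tau$ from $B$ and $(\Xi_k)$. Let $|\tau|\le\tau_0$ and $w=e^{\ic\tau\theta}$.

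First, by multilinearity,
\begin{equation}\label{eq:tele}
\begin{aligned}
\bO(A,Z;A,Z)-\bO(B,\tilde Z;B,\tilde Z)
={}&\bO(A-B,Z;A,Z)+\bO(B,Z-\tilde Z;A,Z)\\
&+\bO(B,\tilde Z;A-B,Z)+\bO(B,\tilde Z;B,Z-\tilde Z).
\end{aligned}
\end{equation}
So \eqref{eq:split}, \eqref{eq:nu}, Proposition \ref{pro:off} and Lemma \ref{lem:diag} imply $\limsup_p\|\bC_\tau-\tilde\bC_\tau\|_{(2)}\le C\varepsilon$.

Second, $\|\bG_\tau-\tilde\bG_\tau\|_{(2)}\le C\varepsilon$ by \eqref{eq:Gbounds}.

Third, use \eqref{eq:expand} for $\tilde\bC_\tau$. The matrix $\bW_{\tau,\ell,\ell'}$ differs from its cyclic version $\bW_{\tau+\ell'-\ell}$ by a bounded number of terms of norm $O(m/\sqrt{np})$. By Proposition \ref{pro:couple},
\begin{equation}\label{eq:MA}
\tilde\bC_\tau-\tilde\bG_\tau=\sum_{|\ell|,|\ell'|\le q}B_\ell E_{\ell\ell'}B_{\ell'}^*,\qquad\|E_{\ell\ell'}\|_{(2)}\to0 .
\end{equation}

Altogether $\limsup_p\max_{|\tau|\le\tau_0}\|\bC_\tau-\bG_\tau\|_{(2)}\le C\varepsilon$, where $C$ depends on neither $\varepsilon$ nor $\tau_0$. Letting $\varepsilon\to0$ and $\tau_0\to\infty$ sufficiently slowly with $p$ proves (b).

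Since $d_H(\spec(\bC_w),\spec(\bG_w))\le\|\bC_w-\bG_w\|$, Lemma \ref{lem:det} shows that (b) implies (c). The last assertion of the theorem follows from (c) and the symmetry of $\mu_{w,p}$.

\subsection{Necessity of the condition $\kappa_p\to0$}

Suppose that (a) fails. Pass to a subsequence along which $\kappa_p\ge\kappa>0$ and the maximizers $\theta_p$ in \eqref{eq:kappa} converge to some $\theta_0$. Take the window
\[
w(\theta)=\Big(\frac{1+\cos(\theta-\theta_0)}2\Big)^L,
\]
where the fixed integer $L$ is chosen at the end. Then $0\le D\le I$.

\emph{Step 1:} The unit vector $e=n^{-1/2}u_{\theta_p}$ satisfies $e^*Re=\kappa_p\sqrt{np}$ and
\[
e^*De=\sum_\tau(1-|\tau|/n)w_\tau e^{\ic\tau\theta_p}\to w(\theta_0)=1 .
\]
Hence $\|D^{1/2}e-e\|^2\le1-e^*De\to0$. By \eqref{eq:kR},
\begin{equation}\label{eq:RDR}
\|R^{1/2}DR^{1/2}\|=\|D^{1/2}RD^{1/2}\|\ge e^*Re-o(\|R\|)=(1-o(1))\kappa_p\sqrt{np}.
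\end{equation}

\emph{Step 2:} Let $\bX'=\sum Z'_\alpha P_\alpha$ be an independent copy of $\bX$, and $V=\bX D\bX'^*+\bX'D\bX^*$. For $x\in\mC^n$, put $y=\bX x$, $y'=\bX'x$ and $a_{ijt}=\E[y_i\bX_{jt}]$. By independence,
\[
\E[y^*Vy']=x^*RDRx+\sum_{i,j,s,t}a_{jis}D_{st}\overline{a_{ijt}} .
\]
The last sum has modulus at most $\sum|a_{ijt}|^2$. By the dual form of \eqref{eq:bessel},
\[
\sum_{i,j,t}|a_{ijt}|^2=\sum_i\Big\|\sum_\alpha(P_\alpha x)_iP_\alpha\Big\|_F^2\le\|T\|\sum_\alpha\|P_\alpha x\|^2=\|T\|\,x^*Rx .
\]
On the other hand, $|\E[y^*Vy']|\le\|V\|_{(2)}\,x^*Rx$ by the Cauchy--Schwarz inequality. Optimizing over $x$ gives
\begin{equation}\label{eq:lower}
\|V\|_{(2)}\ge\|R^{1/2}DR^{1/2}\|-\|T\|,\qquad\text{where }\|T\|=O(\sqrt n).
\end{equation}

\emph{Step 3:} Write $\bO=\bO(A,Z;A,Z)$. The matrix $V/\sqrt{np}-2\Delta(A,ZZ')$ is the decoupled version of $2\bO$ for the symmetric kernel $h_{\alpha\beta}(u,u')=uu'(P_\alpha DP_\beta^*+P_\beta DP_\alpha^*)/\sqrt{np}$. Lemmas \ref{lem:dec} and \ref{lem:diag}, with \eqref{eq:RDR} and \eqref{eq:lower}, give $\|\bO\|_{(2)}\ge c\kappa_p$ for large $p$, where $c>0$ is universal. Proposition \ref{pro:off}, \eqref{eq:kR} and $\kappa_p\ge\kappa$ give $\|\bO\|_{(4)}\le C\kappa_p$. By the Paley--Zygmund inequality, $\mP(\|\bO\|\ge c\kappa_p/2)$ is bounded away from zero. In view of \eqref{eq:split} and Lemma \ref{lem:diag},
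\begin{equation}\label{eq:outlier}
\liminf_p\mP(\|\bC_w\|\ge c\kappa/3)>0 .
\end{equation}
However, by Lemma \ref{lem:free}, for every $q$,
\[
r_{w,p}\le2\Big(\int w^2\|A\|^4\Big)^{1/2}\le2\Big\{[A-A^{(q)}]_\op+(2q+1)[A]_\op\Big(\int w^2\Big)^{1/4}\Big\}^2 .
\]
Choose first $q$ and then $L$ so large that $\sup_pr_{w,p}\le c\kappa/6$. Then \eqref{eq:outlier} shows that (c) fails. This completes the proof of Theorem \ref{thm:norm}.

\section{Proof of Theorem \ref{thm:bulk}}\label{sec:bulk}

\subsection{Coupling in trace norm}

For $w=e^{\ic\tau\theta}$,
\[
\Delta(A,Z^2-1)=\sum_{j,\ell}\delta_{j\ell}\,A_{\ell+\tau}e_je_j^TA_\ell^*,\qquad
\delta_{j\ell}=\frac1{\sqrt{np}}\sum_{t\colon1\le t,\,t+\tau\le n}(Z_{j,t-\ell}^2-1).
\]
Split $Z_{jt}^2$ at $\sqrt{np}$, the level at which the two expressions in {\bf Z3} agree. Bounding the centered small parts in $L^2$ and the centered large parts in $L^1$ gives $\E|\delta_{j\ell}|\le\sqrt{\lambda_p}+2\lambda_p$. Since $\sum_{j,\ell}\|A_{\ell+\tau}e_j\|\|A_\ell e_j\|\le p[A]_F^2$,
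\begin{equation}\label{eq:diag1}
\E\tr|\Delta(A,Z^2-1)|\le(\sqrt{\lambda_p}+2\lambda_p)[A]_F^2\to0 .
\end{equation}

Repeat the construction of Section \ref{sec:suff}, now with $\sup_p[A-B]_F\le\varepsilon$ and $|Z-\tilde Z|_2\le\varepsilon$. The bounded variables $\tilde Z_\alpha$ satisfy {\bf Z3}. So \eqref{eq:OF}, \eqref{eq:tele} and \eqref{eq:diag1} give $\limsup_p\E\tr|\bC_\tau-\tilde\bC_\tau|\le C\varepsilon$. By \eqref{eq:Gbounds}, $\E\tr|\bG_\tau-\tilde\bG_\tau|\le C\varepsilon$. In \eqref{eq:MA},
\[
\tr|B_\ell E_{\ell\ell'}B_{\ell'}^*|\le p^{-1}\|B_\ell\|_F\|B_{\ell'}\|_F\|E_{\ell\ell'}\|\le[A]_F^2\|E_{\ell\ell'}\| .
\]
Letting $\varepsilon\to0$ and $\tau_0\to\infty$ slowly proves (a).

\subsection{Identification of the spectral distribution}

Fix $z\in\mC^+$ and $H$. For Hermitian $Y$, let $\hat s(Y)=\tr(H+Y-zI)^{-1}$. The resolvent identity gives
\begin{equation}\label{eq:res}
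|\hat s(Y)-\hat s(Y')|\le\min\Big\{\frac{\tr|Y-Y'|}{(\Im z)^2},\ \frac{2\rank(Y-Y')}{p\,\Im z}\Big\}.
\end{equation}
By (a), it thus suffices to prove the first claim of (b) for $\bG_w$. Write $s_A=\tr M_H(z)$ to show the dependence on $A$. Let $B$ be a transfer function and $\Pi$ an orthogonal projection. Since $\bG_w(\Pi B,\Pi B)=\Pi\bG_w(B,B)\Pi$, the bounds \eqref{eq:Gbounds} and \eqref{eq:res} give
\begin{equation}\label{eq:cont}
\E|\hat s(\bG_w(A,A))-\hat s(\bG_w(\Pi B,\Pi B))|\le C_z\big\{[A-B]_F([A]_F+[B]_F)+\tr(I-\Pi)\big\}.
\end{equation}

The same bound holds for $|s_A-s_{\Pi B}|$. Indeed, fix $p$ and replace $A$, $B$, $\Pi$ and $H$ by their tensor products with $I_N$. The solutions of \eqref{eq:MDE} are then tensored with $I_N$. So $s_A$, $s_{\Pi B}$ and the right side of \eqref{eq:cont} are unchanged. The norms $[\cdot]_\op$ are finite and do not depend on $N$. Let $N\to\infty$ and apply Lemma \ref{lem:det}.

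Now take $B=A^{(q)}$, and let $\Pi$ be the spectral projection of $\sum_\ell B_\ell B_\ell^*$ for the interval $[0,b]$. Then $\tr(I-\Pi)\le[A]_F^2/b$ and $[\Pi B]_\op\le(2q+1)\sqrt b$. Lemma \ref{lem:det} applies to $\Pi B$, and therefore
\[
\limsup_p\,\sup_H\E|\hat s(\bG_w)-s_A|\le C\Big(\sup_p[A-A^{(q)}]_F+b^{-1}\Big).
\]
Letting $q,b\to\infty$ proves the first claim of (b).

The measures $\mu_{w,p}$ are centered with variance $\tr\cS_w[I]\le[A]_F^4$, so they are tight. Along any subsequence on which they converge, the first claim with $H=0$ shows that $\hat\mu_w$ converges in probability to the same limit. This gives the claim on the L\'evy distance.

\subsection{Convergence of the random part}

Assume the conditions of (c), and let $H=0$. Let $\bC_w^{(j)}$ be obtained from \eqref{eq:expand} by setting the $j$th row and column of every $\bW_{\tau,\ell,\ell'}$ to zero. It does not depend on the $j$th row $(Z_{jt}\colon t\in\mZ)$ of the innovations.

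An off-diagonal entry of $\bW_{\tau,\ell,\ell'}$ is a sum of independent terms and has fourth moment $O(p^{-2})$. The off-diagonal part of any row or column thus has Euclidean norm bounded in $L^4$. The $j$th diagonal entry depends only on the $j$th row of the innovations and has second moment $O(p^{-1})$. These bounds are uniform in $\ell$ and $\ell'$. Summing them with the weights $|w_\tau|\|A_\ell\|\|A_{\ell'}\|$, and using \eqref{eq:res} and $|\hat s|\le1/\Im z$, gives
\[
|\hat s(\bC_w)-\hat s(\bC_w^{(j)})|\le C(U_j/p+V_j).
\]
Here $\E U_j^4\le C$, while $V_j\in[0,1]$ depends only on row $j$ and $\E V_j^2\le Cp^{-3}$.

Let $\E_j$ be conditional expectation given the first $j$ rows. The martingale differences $d_j=(\E_j-\E_{j-1})\hat s(\bC_w)$ satisfy
\[
|d_j|\le C\{(\E_jU_j+\E_{j-1}U_j)/p+V_j+\E V_j\}.
\]
Burkholder's inequality and the independence of the $V_j$ give
\[
\E|\hat s(\bC_w)-\E\hat s(\bC_w)|^4\le C\,\E\Big(\sum_{j=1}^m|d_j|^2\Big)^2\le C\Big\{\frac{m^2}{p^4}+\frac m{p^3}+\frac{m^2}{p^6}\Big\}\le\frac C{p^2}.
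\]
By (b) and the Borel--Cantelli lemma, almost surely $\hat s(\bC_w)-\tr M_0(z)\to0$ for all $z$ in a countable dense subset of $\mC^+$. The subsequence argument above now applies pathwise and proves (c).

\appendix

\section{Technical lemmas}

The first four lemmas are quoted. In them $d\ge2$, $\tr=d^{-1}\Tr$, and all constants are universal. A \emph{covariance map} is a map $\cS[Y]=\E[GYG]$, where $G$ is a centered Hermitian Gaussian matrix. Equivalently, $\cS[Y]=\sum_iN_iYN_i$ with finitely many Hermitian $N_i$.

\begin{lemma}[\cite{HT,HRS,Le}]\label{lem:free}
Let $\cS[Y]=\sum_iN_iYN_i$ be a covariance map on $d\times d$ matrices and let $H$ be Hermitian. Put $x=H\otimes1+\sum_iN_i\otimes s_i$, where the $s_i$ are free standard semicircular elements with respect to a faithful trace $\varphi$. For a matrix $b$ with $\Im b>0$, the matrix $\cM(b)=(\mathrm{id}\otimes\varphi)[(x-b\otimes1)^{-1}]$ is the unique solution of
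\[
\cM=(H-b-\cS[\cM])^{-1},\qquad\Im\cM>0 .
\]
The function $\tr\cM(zI)$ is the Stieltjes transform of a probability measure with support $\spec(x)$. If $H=0$, this measure is symmetric with variance $\tr\cS[I]$, and
\[
\|x\|=\inf_{Y>0}\lambda_{\max}(Y^{-1}+\cS[Y])\le2\|\cS[I]\|^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $G=\sum_ig_iN_i$ be $d\times d$, with independent $N(0,1)$ variables $g_i$ and with $\sigma,v$ as in \eqref{eq:param}. In (b)--(d), let the $N_i$ be Hermitian and use the notation of Lemma \ref{lem:free}.
\begin{itemize}
\item[(a)] $\|G\|_{(4)}\le C(\sigma+v\log^{3/2}d)$.
\item[(b)] $|\E\tr(H+G-zI)^{-1}-\tr\cM(zI)|\le\sigma^2v^2(\Im z)^{-5}$ for $z\in\mC^+$.
\item[(c)] $\mP\{d_H(\spec(H+G),\spec(x))>C\sqrt{\sigma v}\log^{3/4}d+Cvt\}\le e^{-t^2}$ for $t\ge0$.
\item[(d)] $\E\Tr G^{2r}\le(2r)^r\Tr\{(\sum_iN_i^2)^r\}$ for $r\in\mathbb N$.
\end{itemize}
\end{lemma}

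Part (a) is the integrated form of \cite[Corollary 2.2 and Lemma 2.5]{BBvH}. Part (b) is from \cite[Theorem 2.8]{BBvH} and part (c) from \cite[Theorem 2.2]{BCSvH}. Part (d) is the noncommutative Khintchine inequality; see \cite[(1.1)]{BCSvH}.

\begin{lemma}[{\cite[Theorem 3.1.1]{dlPG}}]\label{lem:dec}
Let $(Y_\alpha)$ be finitely many independent random elements and $(Y'_\alpha)$ an independent copy. For integrable matrix-valued kernels $h_{\alpha\beta}$ and $r\ge1$,
\[
\Big\|\sum_{\alpha\ne\beta}h_{\alpha\beta}(Y_\alpha,Y_\beta)\Big\|_{(r)}\le C\Big\|\sum_{\alpha\ne\beta}h_{\alpha\beta}(Y_\alpha,Y'_\beta)\Big\|_{(r)} .
\]
If $h_{\alpha\beta}(y,y')=h_{\beta\alpha}(y',y)$, the inequality also holds with the two sums interchanged.
\end{lemma}

\begin{lemma}[{\cite[Section II.7]{IW}, \cite{BaYo}}]\label{lem:mart}
Let $U$ be a continuous square integrable vector martingale with $U(0)=0$ and $d\langle U\rangle_s=\Gamma(s)ds$. On an extension of the probability space there is a standard Brownian motion $\beta$ with $dU=\Gamma^{1/2}d\beta$. For a continuous real martingale $N$ with $N(0)=0$ and $r\ge2$, one has $\|N(1)\|_{(r)}\le C\sqrt r\,\|\langle N\rangle_1^{1/2}\|_{(r)}$.
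\end{lemma}

The next lemma is a form of the large sieve inequality, proved by Gallagher's argument \cite{Ga}.

\begin{lemma}\label{lem:sieve}
For integrable $f\ge0$, $\|T_n(f)\|\le Cn^{-1}\max_\theta u_\theta^*T_n(f)u_\theta$.
\end{lemma}

\begin{proof}
Divide the circle into $n$ equal arcs $I_j$ with centers $\theta_j$. On $I_j$ one has $|u_{\theta_j}^*u_\theta|\ge2n/\pi$, so $\int_{I_j}f\le Cn^{-2}u_{\theta_j}^*T_n(f)u_{\theta_j}$. For a unit vector $x$, let $h(\theta)=x^*u_\theta$. Then $\int|h|^2=1$ and $\int|h'|^2\le n^2$. Bounding the maximum on each arc by the mean plus the total variation gives
\[
\sum_j\max_{I_j}|h|^2\le n\int|h|^2+4\pi\int|hh'|\le Cn .
\]
The claim follows from $x^*T_n(f)x=\int|h|^2f$.
\end{proof}

The last lemma absorbs an error in the Dyson equation into its argument, a device used in \cite{HT}.

\begin{lemma}\label{lem:stab}
Let $\cS_1,\cS_2$ be covariance maps with $\|\cS_1[Y]-\cS_2[Y]\|\le\delta^2\|Y\|$ for all $Y$, where $\delta>0$. Define $x_i$ and $\cM_i$ as in Lemma \ref{lem:free}, with the same $H$. Then $d_H(\spec(x_1),\spec(x_2))\le2\delta$. If $\Im z>2\delta$, then $\|\cM_1(zI)-\cM_2(zI)\|\le2\delta/(\Im z)^2$.
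\end{lemma}

\begin{proof}
Let $t(z)$ be the distance from $z$ to $\spec(x_1)$ and $\Omega=\{z\in\mC\colon t(z)>2\delta\}$. For $z\in\Omega$ and $\|Y\|\le1/\delta$, put $b=zI+(\cS_2-\cS_1)[Y]$. Then $\|(x_1-b\otimes1)^{-1}\|\le1/(t(z)-\delta)<1/\delta$. Hence $Y\mapsto\cM_1(b)$ maps this ball into itself, with Lipschitz constant at most $\delta^2/(t(z)-\delta)^2<1$. The iterates from $Y=0$ converge locally uniformly to a fixed point $Y(z)$. It is analytic on $\Omega$ and Hermitian for real $z$.

If $\Im z>2\delta$, then $\Im b>0$. The equation for $\cM_1(b)$ then reads $Y=(H-zI-\cS_2[Y])^{-1}$, so $Y(z)=\cM_2(zI)$ by uniqueness. The resolvent identity gives the second claim. The set $\Omega\cap\mC^+$ is connected, because it contains a half-plane and the upward ray from each of its points. So $Y(z)=\cM_2(zI)$ on all of it. Thus $\Im\tr\cM_2(zI)$ extends continuously by zero to $\Omega\cap\mR$. Stieltjes inversion shows that $\spec(x_2)\cap\Omega=\emptyset$. Interchanging the two maps proves the first claim.
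\end{proof}

\section{Proof of Lemma \ref{lem:linear}}\label{app:linear}

\emph{Step 1: Reduction of the dimension.} Suppose there are more than $p^2$ columns. Let $\Pi$ project onto $p^2$ leading eigenvectors of $\sum N_\alpha^*N_\alpha$, a matrix of trace at most $p\sigma^2$. Put
\[
W=\sum_\alpha\eta_\alpha N_\alpha(I-\Pi),\qquad K=(I-\Pi)\sum_\alpha N_\alpha^*N_\alpha(I-\Pi).
\]
Then $\|K\|\le\sigma^2/p$, and so $\Tr K^2\le\sigma^4$. Separating the terms with $\alpha=\beta$ from the others gives
\[
\E\|WW^*-\E WW^*\|_F^2\le\rho^4+2\Tr K^2 .
\]
Since $\|\E WW^*\|\le\sigma^2$, it follows that $\|W\|_{(4)}\le C(\sigma+\rho)$.

It remains to treat the matrices $N_\alpha\Pi$, whose parameters are at most those of the $N_\alpha$. Restrict them to the range of $\Pi$ and pass to Hermitian dilations, which changes the parameters by a factor of at most $\sqrt2$. One may thus assume that the $N_\alpha$ are Hermitian of order $d\le2p^2$. By symmetrization and Jensen's inequality, it suffices to bound $\|\sum g_\alpha\eta_\alpha N_\alpha\|_{(4)}$, where the $g_\alpha$ are independent $N(0,1)$ variables, independent of $\eta$. Split this sum as $G'+G''$ according to whether $|\eta_\alpha|\le p^{1/8}$ or not.

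\emph{Step 2: Small values.} Let $V=\sum\eta_\alpha^2N_\alpha^2$. Then $\|\E V\|\le\sigma^2$ and $\E\|V-\E V\|_F^2\le\rho^4$. Given $\eta$, the parameters $\sigma$ and $v$ of $G'$ are at most $\|V\|^{1/2}$ and $p^{1/8}v$. By Lemma \ref{lem:gauss}(a),
\[
\|G'\|_{(4)}\le C\big(\sigma+\rho+p^{1/8}v\log^{3/2}(2p^2)\big)\le C\big(\sigma+\rho+p^{1/4}v\big).
\]

\emph{Step 3: Large values.} Let $V''=\sum\eta_\alpha^2\mathbf 1\{|\eta_\alpha|>p^{1/8}\}N_\alpha^2$. The fourth moment bound gives $\|\E V''\|\le p^{-1/4}\sigma^2$ and $\E\|V''-\E V''\|_F^2\le\rho^4$. The Schatten $8$-norm of $V''$ therefore satisfies
\[
\|V''\|_{S_8}\le d^{1/8}p^{-1/4}\sigma^2+\|V''-\E V''\|_F\le2\sigma^2+\|V''-\E V''\|_F .
\]
Lemma \ref{lem:gauss}(d) with $r=8$ gives $\E[\|G''\|^4\mid\eta]\le C\|V''\|_{S_8}^2$. Hence $\|G''\|_{(4)}\le C(\sigma+\rho)$. \qed

\section{Proofs of Corollary \ref{cor:LSD} and Proposition \ref{pro:sharp}}\label{app:cor}

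\begin{proof}[Proof of Corollary \ref{cor:LSD}]
First replace $A$ by $A^{(q)}$. The measures then have uniformly bounded supports. Expanding \eqref{eq:MDE} at infinity shows that their moments are $\tr K_r$, where
\[
K_0=I,\qquad K_1=0,\qquad K_{r+2}=\sum_{i+j=r}\cS_w[K_i]K_j .
\]
Each moment is a fixed polynomial in normalized traces of products of the $A_\ell A_{\ell'}^*$, and so converges. Thus $s_{A^{(q)}}$, taken with $H=0$, converges as $p\to\infty$. By the deterministic version of \eqref{eq:cont} with $\Pi=I$, $\sup_p|s_A-s_{A^{(q)}}|\to0$ as $q\to\infty$. So $s_A$ converges for each $z\in\mC^+$. Tightness and Theorem \ref{thm:bulk} complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:sharp}]
(a) The first claim follows from $\E\|\bC_0\|^2\ge\E(\bC_0)_{11}^2=\mathrm{Var}(Z_{11}^2)/p$. For the second, the trace norm dominates the sum of the moduli of the diagonal entries. So $\E|(\bC_0)_{11}|\to0$, where $(\bC_0)_{11}=\sum_ty_t$ and $y_t=(Z_{1t}^2-1)/\sqrt{np}$. The classical degenerate convergence criterion gives
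\[
n\,\E[y_1\mathbf 1\{|y_1|\le1\}]\to0,\qquad n\,\mathrm{Var}(y_1\mathbf 1\{|y_1|\le1\})\to0 .
\]
As $y_1\ge-1$ and $\E y_1=0$, these imply $n\E\min\{y_1^2,|y_1|\}\to0$. This yields {\bf Z3}, because $Z_{11}^2\le2(Z_{11}^2-1)$ when $Z_{11}^2\ge2$.

(b) Write $A=aI_p$ and $f=|a|^2$. Split $a=a'+a''$ with $a'=a\mathbf 1\{f\le b\}$, and let $f'=|a'|^2$ and $f''=|a''|^2$. Since $f$ is even, both parts define real Gaussian processes. These are independent because $a'\overline{a''}=0$. Let $\bX',\bX''$ be their data matrices and $\bC_0',\bC_0''$ their renormalized sample covariances. By dominated convergence and the almost everywhere convergence of Fej\'er means,
\[
\E\tr\Big|\frac{\bX'\bX''^*}{\sqrt{np}}\Big|^2=\int f''(\theta)\,\frac{u_\theta^*T_n(f')u_\theta}n\to\int f''f'=0 .
\]
So $\bC_0$ may be replaced by $\bC_0'+\bC_0''$. Apply Theorem \ref{thm:bulk}(b) to $\bC_0'$, conditionally on $H=\bC_0''$. Here $\cS_w[Y]=\sigma_b^2\tr(Y)I$ with $\sigma_b^2=\int f^2\mathbf 1\{f\le b\}$. For $s=\tr M_H(z)$, the imaginary part of \eqref{eq:MDE} gives
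\[
|s|^2\le\tr|M_H(z)|^2=\frac{\Im s}{\Im z+\sigma_b^2\,\Im s}\le\sigma_b^{-2}.
\]
Since $\sigma_b\to\infty$ as $b\to\infty$, it follows that $\E|\tr(\bC_0-\ic I)^{-1}|\to0$. The ESD gives the interval $[-L,L]$ mass at most $(1+L^2)\,\Im\tr(\bC_0-\ic I)^{-1}$, which proves the claim.
\end{proof}

\end{document}
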